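# Difference-in-differences with two units and arbitrary serial dependence – The exact price of a valid confidence interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one treated and one control unit, inference on an average treatment effect depends on the serial dependence of a single series, which is rarely known. This paper shows that it need not be known or restricted. It constructs a confidence interval that is valid in finite samples for every path of dynamic effects and every autocovariance function of the increments of the untreated outcome gap, for Gaussian and many non-Gaussian processes. Its length has the order of the unknown standard deviation of the estimator under short memory, long memory, near-unit roots, and unit roots alike. As the significance level $\alpha$ tends to zero, the price of this robustness is the factor $\exp\{(1+o(1))\sqrt{c(\lambda)\log(1/\alpha)}\}$, where $c(\lambda)$ is an explicit function of the share of post-treatment periods. No valid interval attains a smaller constant. With several Gaussian controls, the same price buys coverage simultaneously over all synthetic control weights.

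## 1 Introduction

A comparison of two units offers no cross-sectional replication, so uncertainty must be measured from time series variation. Koumou and Tsyawo (2024) develop this idea for the Temporal Difference-in-Differences (T-DiD) estimator and prove asymptotic normality under near-epoch dependence. Stronger persistence has to be diagnosed and removed beforehand. The step matters in their application, where the gap between Benin and Togo has an autoregressive coefficient of about 0.8. As their supplement explains, controlling for the lag also turns the target into a contemporaneous effect.

This paper asks whether two units support inference on the average effect when nothing is known about serial dependence, and at what cost. The usual approaches are unavailable. The long-run variance may not exist, and the series need not be ergodic. An unrestricted effect path hides the post-treatment errors. When the two windows have comparable lengths, there are too few placebo windows to rank.

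The answer is nevertheless positive, and the cost can be determined. Let $s_n$ be the unknown standard deviation of the T-DiD and $\lambda$ the share of post-treatment periods. Theorem 1 gives an interval with finite-sample coverage for every spectrum. Theorem 2 shows that its length is $O(s_n)$ at each fixed level over the usual models of persistence. It also shows that, as $\alpha\to0$, the shortest possible valid interval has length

$$
s_n\exp\Big\{(1+o(1))\sqrt{c(\lambda)\log(1/\alpha)}\Big\},\qquad
c(\lambda)=2\log\frac{1+\sqrt\lambda}{1-\sqrt\lambda}-\frac{4\sqrt\lambda}{(1+\sqrt\lambda)^2}. \tag{1.1}
$$

For windows of equal length, $c(1/2)\approx2.555$. The factor in (1.1) grows faster than the normal critical value, but more slowly than the critical value of any fixed Student distribution. The lower bound applies to all intervals, even when the errors are in fact white noise.

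The main tool is a sharp inequality that bounds the long-horizon prediction error of a stationary sequence by the log-determinant of its covariance over the observed window (Lemma S.2). Informally, a stationary process that is quiet before treatment and $e^k$ times larger afterwards must be unusually small in about $k$ directions at once. This has probability $e^{-\Theta(k^2)}$.

Section 2 describes the setting. Section 3 constructs the interval and relates it to earlier work. Section 4 states the results, including an extension to several controls, and Section 5 concludes. All proofs are in the supplementary material.

**Notation:** $\Delta U_t=U_t-U_{t-1}$, $\|\cdot\|$ is the Euclidean norm, and $|\mathcal C|$ is the length of an interval. For a sequence $a$, $\hat a(u)=\sum_ta_te^{\mathrm itu}$. For a function $g$ on the circle, $\langle g\rangle=\int_{-\pi}^{\pi}g(u)\,du/2\pi$. Constants implicit in $\lesssim$ and $\asymp$ do not depend on $n$ or $\alpha$. Throughout, $L=\log(1/\alpha)$. For $r>0$, let

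$$
\rho(r)=1+2r+2\sqrt{r(1+r)},\qquad \kappa(r)=\log\rho(r)-\tfrac12\big(1-\rho(r)^{-2}\big).
$$

The function $\kappa$ is positive and increasing, and $c(\lambda)=2\kappa\big(\lambda/(1-\lambda)\big)$.

## 2 The Two-unit Setting

### 2.1 Parameter of interest

The pre-treatment periods are $-\mathcal T,\dots,-1$, period $0$ is a transition period, and the post-treatment periods are $1,\dots,T$. Put $n=\mathcal T+T$. The gap between the treated and control outcomes is

$$
X_t=Y_{1,t}-Y_{0,t}=\beta_0+\tau_t+U_t,\qquad \tau_t=0\ \text{ for }t\le-1 .
$$

Here $\beta_0+U_t$ is the gap without treatment, from which any common trend has cancelled. The level $\beta_0$ and the effects $\tau_0,\dots,\tau_T$ are unrestricted.

The researcher chooses weights $\omega_t$. They are non-negative and sum to $1$ over $t\ge1$, are non-positive and sum to $-1$ over $t\le-1$, and vanish at $t=0$ and outside the sample. The parameter and its T-DiD estimator are

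$$
\theta=\sum_{t=1}^T\omega_t\tau_t,\qquad \hat\theta=\sum_{t=-\mathcal T}^T\omega_tX_t,\qquad\text{so that}\quad \hat\theta-\theta=\sum_t\omega_tU_t .
$$

With non-random effects, $\theta$ is the parameter $ATT_{\omega,T}$ of Koumou and Tsyawo. With random effects, the coverage results below hold for the realised average $\theta$.

### 2.2 Sampling conditions

**Assumption 1 (Stationary increments).** There are a known constant $C_0\ge1$ and an unknown positive semi-definite Toeplitz matrix $\Gamma=(\gamma(s-t))_{s,t\in\mathbb Z}$ with the following property. For every matrix $A$ with $k$ rows and finitely many non-zero columns, and with $\Sigma=A\Gamma A'$,

(a) $P(\|A\,\Delta U\|^2<k)\le C_0^k\det(I+\Sigma)^{-1/2}$;

(b) if $k=1$, then $P(|A\,\Delta U|>C_0x\,\Sigma^{1/2})\le2e^{-x}$ for all $x>0$.

Part (a) limits concentration near zero, and part (b) limits the tails. Neither restricts $\gamma$, as the next result shows.

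**Proposition 1.** *Assumption 1 holds*

*(i) with $C_0=2$ if $\Delta U$ is any stationary Gaussian sequence, with any mean;*

*(ii) with $C_0$ depending only on $M_0$ if $\Delta U_t=\sum_{j\in\mathbb Z}a_j\varepsilon_{t-j}$, where $a$ is any square-summable sequence and the $\varepsilon_t$ are independent and centred, have densities bounded by $M_0$, and satisfy $\mathbb E\,e^{|\varepsilon_t|/M_0}\le2$.*

Both cases include unit roots and long memory. Case (i) also includes undamped cycles and a linear violation of parallel trends. In case (ii), the innovations need not be identically distributed.

Coverage requires nothing further. The remaining conditions are used only to evaluate length.

**Assumption 2.** $T/n\to\lambda\in(0,1)$, $\max_t|\omega_t|\lesssim1/n$, and $\min_{T/2\le t\le T}\omega_t\gtrsim1/n$.

The uniform and linearly decreasing weights of Koumou and Tsyawo satisfy these conditions.

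**Definition 1 (Regular benchmark).** A sequence of centred Gaussian processes $U$ with stationary increments, indexed by $n$, is *regular* if $\mathbb V[\sum_ta_tU_t]=\langle|\hat a|^2f_n\rangle$ for all finitely supported $a$ with $\sum_ta_t=0$, where, for some $\sigma_n>0$ and $d\in[0,3/2)$,

$$
\sigma_n^2(1+n|u|)^{-4}\lesssim f_n(u)\lesssim\sigma_n^2\big(1+|nu|^{-2d}\big),\qquad 0<|u|\le\pi .
$$

Write $s_n^2=\mathbb V[\hat\theta-\theta]$ under the benchmark.

**Example 1.** Each of the following is regular with $\sigma_n^2=f_n(1/n)$:

- a stationary invertible ARMA process, for which $s_n\asymp n^{-1/2}$;
- a fractionally integrated process of order $d\in[0,3/2)$, for which $s_n\asymp n^{d-1/2}$;
- an AR(1) process whose root is any sequence in $[0,1]$.

## 3 Interval Estimation

### 3.1 The confidence interval

The construction cuts the estimation error into short pieces and measures each piece by sliding it through the pre-treatment window. Summation by parts gives

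$$
\hat\theta-\theta=\sum_t\Omega_t\Delta U_t,\qquad \Omega_t=\sum_{s\ge t}\omega_s\in[0,1].
$$

Fix an integer $N$ with $2\le N<\mathcal T$, and let $B=\lfloor\mathcal T/(N+1)\rfloor$. The tent functions

$$
\Lambda_i(t)=(1-|t-iB|/B)_+,\qquad -\lceil\mathcal T/B\rceil\le i\le\lceil T/B\rceil,
$$

sum to one over the sample. Let $q$ be their number. For $j=-N,\dots,-1$, define the placebo contrasts and their mean square,

$$
G_{ij}=\sum_t\Omega_t\Lambda_i(t)\,\Delta X_{t+(j-i)B},\qquad S_i^2=\frac1N\sum_{j=-N}^{-1}G_{ij}^2 . \tag{3.1}
$$

These involve pre-treatment data only. The proposed interval is

$$
\widehat{\mathcal C}=\Big[\hat\theta-K\sum_iS_i,\ \ \hat\theta+K\sum_iS_i\Big]. \tag{3.2}
$$

To define $K$, let $H=\max\{\lceil T/B\rceil+1,\ \lceil\mathcal T/B\rceil-N\}$. Every index $i$ lies within distance $H$ of $\{-N,\dots,-1\}$. With $\kappa=\kappa(H/N)$, put

$$
R(N,H,D)=\sqrt e\,H\exp\Big\{\frac{\sqrt{\kappa D}}{1-D/(\kappa N^2)}\Big\}\qquad\text{if }D<\kappa N^2 .
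$$

Otherwise put $R=\infty$ and take the interval to be $\mathbb R$. The critical value is

$$
K=R(N,H,D)\Big(\sqrt N+C_0\log\frac{4q}\alpha\Big),\qquad D=2N\log C_0+2\log\frac{2q}\alpha . \tag{3.3}
$$

### 3.2 Relation to alternative procedures

Alvarez, Ferman and Wüthrich (2025) survey inference with few treated units. The closest procedures fall into three groups.

**Autocorrelation-robust tests.** Preinerstorfer and Pötscher (2016) show that standard tests about a mean can have size one at every critical value. Pötscher and Preinerstorfer (2018) give conditions under which, in a given regression at a given sample size, some critical value controls size over all stationary Gaussian errors. That is the closest precedent for Theorem 1. Here the effect path is unrestricted, the critical value is explicit and bounded in $n$, and optimal length is determined. Studentising by a few blocks is also the idea of Ibragimov and Müller (2010) and Chernozhukov, Wüthrich and Zhu (2026), whose results rely on approximately independent blocks or weakly dependent errors.

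**Placebo and sensitivity methods.** Andrews (2003), Chernozhukov, Wüthrich and Zhu (2021), and de Chaisemartin (2026) compare a post-treatment statistic with placebo versions at other dates. Under serial dependence, their guarantees require a post-treatment window that is short relative to the sample, together with ergodicity or mixing. Rambachan and Roth (2023) bound post-treatment departures from parallel trends by a chosen multiple of pre-treatment ones. In (3.2), the multiple is derived from stationarity.

**Long-run prediction.** Müller and Watson (2016) predict long-run averages of series with stationary increments, with asymptotic coverage over a parametric family of low-frequency spectra. The present paper admits every spectrum. Its main inequality is analogous to Turán-type extrapolation bounds for exponential sums (see Zhang, 2026), with a log-determinant in place of the number of frequencies.

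## 4 Finite-sample and Asymptotic Theory

### 4.1 Baseline – Two units

**Theorem 1 (Finite-sample coverage).** *Under Assumption 1, $P(\theta\in\widehat{\mathcal C})\ge1-\alpha$ for all $\mathcal T$, $T$, $N$, $\alpha\in(0,1)$, weights, and effect paths.*

The main result follows. Set $N=\max\{N_0,\lceil L^{2/3}\rceil\}$, where $N_0$ is a sufficiently large constant depending only on $C_0$ and $\lambda$.

**Theorem 2 (Optimal length).** *Let Assumption 2 hold, and evaluate lengths under any regular benchmark.*

*(a) For fixed $\alpha$, $\mathbb E|\widehat{\mathcal C}|=O(s_n)$ as $n\to\infty$.*

*Now let $\alpha=\alpha_n\to0$ at any rate with $L\le n$.*

*(b) For every $(\beta_0,\tau)$, $\mathbb E|\widehat{\mathcal C}|\le s_n\exp\{(1+o(1))\sqrt{c(\lambda)L}\}$.*

*(c) Let $\mathcal C_n$ be any interval, computed from $X$, that has coverage at least $1-\alpha_n$ for every non-random $(\beta_0,\tau)$ and every centred Gaussian $U$ with stationary increments. Then, for every $\epsilon\in(0,1)$,*

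$$
\sup_{\beta_0,\tau}P\Big(|\mathcal C_n|\ge s_n\exp\big\{(1-\epsilon)\sqrt{c(\lambda)L}\big\}\Big)\to1 .
$$

*If the benchmark is stationary, (c) requires coverage only for stationary Gaussian $U$.*

Parts (b) and (c) establish (1.1) for expected length, taken in the worst case over the level and the effect path. The constant is the same for every regular benchmark and every $C_0$. To this order, protection against unit roots and non-Gaussian innovations costs no more than protection against stationary Gaussian dependence.

Small levels arise when unit-specific effects are estimated for many pairs. By (b) and the union bound, simultaneous intervals for any polynomial number of pairs cost only a factor $n^{o(1)}$.

**Remark 1.** Some distributional condition is necessary. Add to the benchmark an independent sequence of period $n+1$ with uniform phase and one spike per period. This sequence is strictly stationary. With probability at least $T/(2n+2)$, the spike falls in $[T/2,T]$ and leaves the pre-treatment data unchanged. Repeat the proof of (c) with $Q$ the law conditional on this event, and let the spike grow. It follows that, if $\alpha\{1+(2n+2)/T\}<1$, every interval valid under all laws with strictly stationary increments has infinite worst-case expected length at the benchmark.

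### 4.2 Extension – Multiple control units

With $J$ controls, stack the gaps as $X_t=\beta_0+\tau_t\mathbf 1_J+U_t\in\mathbb R^J$. For $v'\mathbf 1_J=1$, let $\widehat{\mathcal C}(v)$ be the interval (3.2) computed from $v'X_t$, with $K$ replaced by

$$
K_J=8N(2H)^p\,R(N-p,H,D')\,x_0 ,
$$

where

$$
d_J=J^2+1,\qquad p=\max\{2d_J,\lceil\sqrt N\rceil\},\qquad L'=\log\frac{2q(2N+1)^J}{\alpha},
$$

$$
D'=N+2L'+d_J\log\big(1+Ne^{2+4L'/p}\big),\qquad x_0^2=1+2d_J+3(L'+\log H).
$$

**Theorem 3 (All synthetic controls at once).** *Let $\Delta U$ be any stationary Gaussian sequence in $\mathbb R^J$, and let $N\ge p+2$. Then*

$$
P\big(\theta\in\widehat{\mathcal C}(v)\text{ for all }v\text{ with }v'\mathbf 1_J=1\big)\ge1-\alpha .
$$

*Suppose further that $J$ is fixed, Assumption 2 holds, and $v_n'U$ is regular for some non-random $v_n$ with $v_n'\mathbf 1_J=1$. Choose $N$ as in Theorem 2, with $N_0$ also depending on $J$. Then the shortest of the intervals $\widehat{\mathcal C}(v)$ satisfies Theorem 2(a) and (b), with $s_n$ that of $v_n'U$.*

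As in Berk et al. (2013), simultaneous coverage permits any data-dependent choice of $v$. This includes demeaned synthetic controls (Ferman and Pinto, 2021), the efficient combination of Koumou and Tsyawo, and informal selection of a control.

No cointegration is assumed. If some combination of the gaps happens to be a stationary invertible ARMA process, the shortest interval has length $O_p(n^{-1/2})$. The constant $c(\lambda)$ cannot be improved in general, since identical controls reproduce the two-unit problem. Rejecting when the intervals have no common point gives an over-identifying restrictions test with finite-sample size at most $\alpha$.

## 5 Conclusion

Two units suffice for inference on a time-averaged treatment effect without weak dependence and without a prior decision about persistence. Ignorance of the dependence costs nothing in the rate of convergence, and its cost in the confidence level is given by (1.1).

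The results have three limits. First, optimality of the constant is on the logarithmic scale as $\alpha\to0$. The explicit critical values are very conservative at conventional levels, and the best constant at a fixed level is not determined here. Second, outside the Gaussian case a bound on $C_0$ must be supplied. Third, the dependence is unrestricted but must be stable across the treatment date, and the processes in Proposition 1 do not include every departure in mean permitted by asymptotic parallel trends.

# Supplementary Material

Section S.1 proves the results in the main text. It relies on three lemmata, which are stated and proved in Section S.2.

## S.1 Proofs of main results

### S.1.1 Proof of Proposition 1

**Part (i):** Let $\gamma(s-t)=\mathbb E[\Delta U_s\Delta U_t]$. Then $Z=A\,\Delta U\sim\mathcal N(\mu,\Sigma_0)$ with $\Sigma=\Sigma_0+\mu\mu'$. By Markov's inequality,

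$$
P(\|Z\|^2<k)\le e^{k/2}\,\mathbb E\,e^{-\|Z\|^2/2}=e^{k/2}\det(I+\Sigma_0)^{-1/2}e^{-y/2},\qquad y=\mu'(I+\Sigma_0)^{-1}\mu . \tag{S.1}
$$

Since $\det(I+\Sigma)=(1+y)\det(I+\Sigma_0)$ and $e^y\ge1+y$, condition (a) follows.

If $Z$ is scalar with $\mathbb EZ^2=1$, then $\mathbb Ee^{|Z|}\le2e^{\Sigma_0/2}\cosh\mu\le2\sqrt e$. Hence $\mathbb Ee^{|Z|/2}\le2$, which gives (b).

**Part (ii):** Let $\gamma(h)=\sum_ja_ja_{j+h}$. Then $A\,\Delta U=\tilde A\varepsilon$ with $\tilde A\tilde A'=\Sigma$. The events in Assumption 1 are open, so by the portmanteau theorem it suffices to treat $\tilde A$ with finitely many columns. Condition (b) is Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2).

For (a), let $\mu_1,\dots,\mu_{k_1}$ be the eigenvalues of $\Sigma$ exceeding one. The event in (a) confines an orthogonal projection of $\varepsilon$ of rank $k_1$ to the ellipsoid $\{\sum_l\mu_ly_l^2<k\}$. Its volume is at most

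$$
e^{k/2}(2\pi)^{k_1/2}\prod_{l\le k_1}\mu_l^{-1/2}\le(4\pi e)^{k/2}\det(I+\Sigma)^{-1/2}.
$$

A rank-$k_1$ orthogonal projection of independent variables with densities at most $M_0$ has density at most $(CM_0)^{k_1}$, with $C$ absolute (Rudelson and Vershynin, 2015, Theorem 1.1). This gives (a). ∎

### S.1.2 Proof of Theorem 1

Extend (3.1) to all $j\in\mathbb Z$ by writing $U$ in place of $X$. This does not change the observed contrasts, and $\hat\theta-\theta=\sum_iG_{ii}$. It therefore suffices to show that

$$
P(|G_{ii}|>KS_i)\le\alpha/q\qquad\text{for each }i.
$$

This is trivial for $-N\le i\le-1$, since $K\ge\sqrt N$. Fix any other $i$.

The sequence $g_j=G_{ij}$ inherits conditions (a) and (b), with a Toeplitz kernel $\gamma_i$. If $\gamma_i(0)=0$, then $g_i=0$ almost surely by (b). Otherwise let $\Gamma_N$ be the $N\times N$ matrix of $\gamma_i$, and choose $\sigma>0$ so that

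$$
\log\det(I+\Gamma_N/\sigma^2)=D .
$$

By (a), $P(S_i<\sigma)\le C_0^Ne^{-D/2}=\alpha/(2q)$.

Write $g_{\rm pre}=(g_{-N},\dots,g_{-1})'$ and $R=R(N,H,D)$. Lemma S.2, applied to $\gamma_i/\sigma^2$, gives a non-random $b$ with $\|b\|\le R$ such that $g_i-b'g_{\rm pre}$ has $\gamma_i$-seminorm at most $\sigma R$. By (b),

$$
P\Big(|g_i-b'g_{\rm pre}|>C_0\sigma R\log\frac{4q}{\alpha}\Big)\le\frac\alpha{2q}.
$$

Outside these two events, $|g_i|\le R\sqrt N S_i+C_0RS_i\log(4q/\alpha)=KS_i$. ∎

### S.1.3 Proof of Theorem 2

**Parts (a) and (b):** Let $1\le m\le n$. Suppose $a$ has zero sum, is supported on an interval of length $O(m)$, and satisfies $|a_t|\lesssim1/m$. Then $|\hat a(u)|\lesssim m|u|$, so

$$
\mathbb V\Big[\sum_ta_tU_t\Big]\lesssim\sigma_n^2\Big(\|a\|^2+\int_0^{1/n}m^2u^2(nu)^{-2d}\,du\Big)\lesssim\frac{\sigma_n^2}m . \tag{S.2}
$$

Thus $s_n^2\lesssim\sigma_n^2/n$. For $0<u\le1/n$,

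$$
\operatorname{Im}\hat\omega(u)=\sum_t|\omega_t|\sin(|t|u)\gtrsim nu .
$$

The lower bound on $f_n$ therefore gives $s_n^2\asymp\sigma_n^2/n$.

Written in levels, $G_{ij}$ has coefficients at most $\max_t|\omega_t|+1/B$ in absolute value. So (S.2) with $m=B$ gives $\mathbb ES_i^2\lesssim Ns_n^2$. Since $q\lesssim N$,

$$
\mathbb E|\widehat{\mathcal C}|\lesssim KN^{3/2}s_n . \tag{S.3}
$$

Now $L\le N^{3/2}$ implies $D\lesssim N^{3/2}$, while $\kappa(H/N)\ge\kappa(T/\mathcal T)$. A large $N_0$ therefore ensures $D\le\kappa N^2/2$. For fixed $\alpha$, $K$ stays bounded as $n\to\infty$, which proves (a).

In (b), $N\asymp L^{2/3}$ and $B\to\infty$. Hence $H/N\to\lambda/(1-\lambda)$, $D/L\to2$, and $D/N^2\to0$. It follows that $\log K=(1+o(1))\sqrt{c(\lambda)L}$, and (S.3) proves (b).

**Part (c):** Let $U^\circ$ be the benchmark and $P^\circ$ the corresponding law of the data. Put

$$
x_n=s_n\exp\{(1-\epsilon)\sqrt{c(\lambda)L}\},\qquad E=\big\{\mathcal C_n\subset[\hat\theta-2x_n,\hat\theta+2x_n]\big\}.
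$$

The event $E$ is determined by $X$.

*Step 1: a rare event on which coverage is still required.* Take $\phi$, $\mathcal W$, $V$ and $\epsilon'$ from Lemma S.3, applied with $\epsilon/2$, and let $V$ be independent of $U^\circ$. Define

$$
U=U^\circ+\vartheta\,(\phi*V),\qquad \vartheta=\sigma_nL^{-3}.
$$

This process is centred Gaussian with stationary increments, and it is stationary if $U^\circ$ is. Hence $\mathcal C_n$ has coverage $1-\alpha$ under its law $P$.

Let $\Sigma_V$ be the covariance matrix of $V_{\mathcal W}$, and define the probability measure $Q$ by

$$
\frac{dQ}{dP}=\det(I+\Sigma_V)^{1/2}e^{-\|V_{\mathcal W}\|^2/2}\le\alpha^{-(1-\epsilon')}.
$$

Then $Q(\theta\notin\mathcal C_n)\le\alpha^{\epsilon'}\to0$.

Under $Q$, the process $U^\circ$ keeps its law and remains independent of $V$. The process $V$ has its conditional law given $(V+\xi)_{\mathcal W}=0$, where $\xi$ is the white noise of Lemma S.3. In particular,

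$$
\mathbb E_Q\|V_{\mathcal W}\|^2=\operatorname{tr}\{\Sigma_V(I+\Sigma_V)^{-1}\}\le\log\det(I+\Sigma_V)\le2L . \tag{S.4}
$$

By Lemma S.3, $\hat\theta-\theta$ is normal under $Q$ with standard deviation at least

$$
\vartheta n^{-1/2}\exp\{(1-\epsilon/2)\sqrt{c(\lambda)L}\}.
$$

The ratio of this quantity to $x_n$ diverges. On $E$, coverage implies $|\hat\theta-\theta|\le2x_n$. Hence $Q(E)\to0$, uniformly in $(\beta_0,\tau)$.

*Step 2: the pre-treatment increments do not reveal $Q$.* On pre-treatment dates, $U=U^\circ+y$, where $y=\vartheta\,\phi*(V\mathbf 1_{\mathcal W})$ is finitely supported. For every zero-sum $a$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_ta_ty_t\Big)^2\le\mathbb V\Big[\sum_ta_tU^\circ_t\Big]\,\big\langle|\hat y|^2/f_n\big\rangle .
$$

Given $V$, the pre-treatment increments are therefore shifted by a vector of squared Mahalanobis norm at most $\langle|\hat y|^2/f_n\rangle$.

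Since $|\hat\phi(u)|^{1/2}\le\min\{1,\pi L/(n|u|)\}$, one has $|\hat\phi(u)|^2(1+n|u|)^4\lesssim L^4$. Thus

$$
\big\langle|\hat y|^2/f_n\big\rangle\lesssim L^{-2}\|V_{\mathcal W}\|^2 .
$$

The total variation distance between a Gaussian law and its shift is at most the Mahalanobis norm of the shift. By (S.4), the laws of the pre-treatment increments under $Q$ and $P^\circ$ are within $O(L^{-1/2})$ in total variation.

*Step 3: neither do the remaining data.* The data are equivalent to the pre-treatment increments together with $(X_{-1},\dots,X_T)$. Draw $(\beta_0,\beta_0+\tau_0,\dots,\beta_0+\tau_T)$ independently from $\mathcal N(0,A^2I)$, and let $A\to\infty$ with $n$ fixed. Under both $Q$ and $P^\circ$, the law of the data approaches, in total variation, the product of the law of the increments and $\mathcal N(0,A^2I)$. Steps 1 and 2 then give

$$
\inf_{\beta_0,\tau}P^\circ(E)\to0 .
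$$

Finally, $E$ occurs whenever $|\mathcal C_n|<x_n$, $\theta\in\mathcal C_n$, and $|\hat\theta-\theta|\le x_n$. The last two events have $P^\circ$-probability tending to one, uniformly in $(\beta_0,\tau)$. Hence $\inf_{\beta_0,\tau}P^\circ(|\mathcal C_n|<x_n)\to0$. ∎

### S.1.4 Proof of Theorem 3

Fix $i$ and write $G_j=G_{ij}\in\mathbb R^J$, extended to all $j$ as in Section S.1.2. It suffices to show that, with probability at least $1-\alpha/q$,

$$
|v'G_i|\le K_JS_i(v)\qquad\text{for all }v\in\mathbb R^J . \tag{S.5}
$$

Assume $i\ge0$. The case $i<-N$ follows by reversing time, and the others are trivial. Write $R=R(N-p,H,D')$, which may be assumed finite.

*Step 1: reduction to finitely many weights.* If (S.5) fails, the polytope

$$
\big\{v\in\operatorname{span}(G_{-N},\dots,G_{-1},G_i):\ v'G_i=K_J/\sqrt N,\ \ |v'G_j|\le1\text{ for }-N\le j\le-1\big\}
$$

is non-empty and compact, so it has a vertex. A vertex is the minimum-norm solution of the displayed equation together with at most $J-1$ equations $v'G_j=\pm1$. There are at most $(2N+1)^J$ such systems.

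At the vertex, $g_j=v'G_j$ satisfies $\|g_{\rm pre}\|\le\sqrt N$, and hence $g_i>K_J\|g_{\rm pre}\|/(2N)$. By the union bound, it suffices to prove that

$$
P\big(|g_i|>4(2H)^pRx_0\|g_{\rm pre}\|\big)\le2e^{-L'} \tag{S.6}
$$

whenever $v$ is measurable with respect to the $\sigma$-field $\mathcal A$ generated by at most $J$ specified vectors $G_j$.

*Step 2: conditioning.* Let $\Gamma^v$ be the Toeplitz second-moment matrix of $(v'G_j)_j$, computed as if $v$ were non-random. The field $\mathcal A$ is generated by a standard normal vector $\xi$ of dimension at most $J^2$. Given $\mathcal A$, the sequence $g$ is Gaussian, with covariance $\Gamma^v$ minus a positive semi-definite matrix of rank at most $d_J$.

By (S.1) and eigenvalue interlacing, every $\mathcal A$-measurable matrix $A$ with $k$ rows satisfies

$$
P(\|Ag\|^2<k\mid\mathcal A)\le e^{k/2}\prod_{l>d_J}(1+\mu_l)^{-1/2}, \tag{S.7}
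$$

where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $A\Gamma^vA'$.

For an $\mathcal A$-measurable vector $a$, write $a'g=c_0+c_1'\xi+c_2\tilde\xi$. Here $\tilde\xi$ is standard normal and independent of $\mathcal A$, and $c_0^2+\|c_1\|^2+c_2^2=a'\Gamma^va$. The Cauchy–Schwarz inequality and the bound $P(\chi^2_k>2k+3x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1) give

$$
P\big(|a'g|>x_0(a'\Gamma^va)^{1/2}\big)\le e^{-L'}/H . \tag{S.8}
$$

*Step 3: filtering.* Let $\Phi$, with $\Phi(0)=1$, be a prediction-error polynomial of order $p$ for $\Gamma^v$, and let $\nu^2$ be its error variance. Reflecting zeros if necessary, $\Phi$ has none in the open unit disc. The absolute values of its coefficients therefore sum to at most $2^p$. Those of the first $H$ coefficients of $1/\Phi$ sum to at most $\binom{H+p-1}{p}\le H^p$.

Put $e_j=\sum_l\Phi_lg_{j-l}$ and $e_{\rm pre}=(e_{-N+p},\dots,e_{-1})'$. Solving this recursion forward from $j=0$ gives

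$$
|g_i|\le H^p\Big(\max_{0\le j\le i}|e_j|+2^p\|g_{\rm pre}\|\Big),\qquad\text{while}\quad \|e_{\rm pre}\|\le2^p\|g_{\rm pre}\| . \tag{S.9}
$$

If $\nu=0$, then $e=0$ almost surely and (S.6) follows. Otherwise let $\Sigma_e$ be the matrix of $e_{\rm pre}$ under $\Gamma^v$, and define

$$
\sigma_1=\nu e^{-1-2L'/p},\qquad \log\det(I+\Sigma_e/\sigma_2^2)=D',\qquad \sigma=\max\{\sigma_1,\sigma_2\}.
$$

*Step 4: a lower bound on the placebo contrasts.* The claim is that

$$
P(2^{p+1}\|g_{\rm pre}\|<\sigma\mid\mathcal A)\le e^{-L'}. \tag{S.10}
$$

Suppose $\sigma=\sigma_1$. The prediction-error polynomial of order $j\le p$ has coefficient norm at most $2^j$ and variance at least $\nu^2$. By the Cholesky decomposition, the inverse of a $(p+1)\times(p+1)$ consecutive block of $\Gamma^v$ has trace at most $4^{p+1}/\nu^2$. Apply (S.7) to $p+1$ consecutive entries of $2^{p+1}g_{\rm pre}/\sigma$. All eigenvalues are at least $\nu^2/\sigma_1^2$, so the probability is at most

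$$
e^{(p+1)/2}(\sigma_1/\nu)^{p+1-d_J}\le e^{-L'} .
$$

Suppose instead $\sigma=\sigma_2$. Every eigenvalue of $\Sigma_e/\sigma^2$ is at most $N\nu^2/\sigma_1^2=Ne^{2+4L'/p}$. Applying (S.7) to $e_{\rm pre}/\sigma$ bounds the probability by

$$
e^{(N-D')/2}\big(1+Ne^{2+4L'/p}\big)^{d_J/2}=e^{-L'} .
$$

*Step 5: conclusion.* Since $\sigma\ge\sigma_2$, Lemma S.2 applies to the kernel of $e/\sigma$. By (S.8) and (S.10), with probability at least $1-2e^{-L'}$,

$$
\max_{0\le j\le i}|e_j|\le R\|e_{\rm pre}\|+\sigma Rx_0\le2^pR(1+2x_0)\|g_{\rm pre}\| .
$$

Inserting this in (S.9) proves (S.6), and hence coverage.

The shortest interval is no longer than $\widehat{\mathcal C}(v_n)$, to which (S.3) applies with $K_J$. As before, $D'\lesssim N^{3/2}$, so $K_J$ is bounded for fixed $\alpha$ and large $N_0$. As $\alpha\to0$, $D'/L\to2$ and $p\log(2H)=O(L^{1/3}\log L)$. Hence $\log K_J=(1+o(1))\sqrt{c(\lambda)L}$. ∎

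## S.2 Supporting lemmata

For a real function $\ell$ on the circle with Fourier coefficients $\ell_j$, let $\mathcal E(\ell)=\sum_{j\ge1}j|\ell_j|^2$, and let $\mathcal E(\cdot,\cdot)$ be the associated bilinear form. Let $\mathsf T_k(f)$ be the $k\times k$ covariance matrix of the spectral density $f$, normalised so that $\mathsf T_k(1)=I$.

The strong Szegő theorem (Simon, 2005, Chapter 6) states that, for real $\ell\in C^1$,

$$
\log\det\mathsf T_k(e^\ell)-k\langle\ell\rangle\ \text{ is non-decreasing in }k\text{ and tends to }\mathcal E(\ell). \tag{S.11}
$$

One function governs both the upper and the lower bound. Fix $r>0$ and write $\rho=\rho(r)$ and $\kappa=\kappa(r)$. For $\operatorname{Re}\zeta>0$, define

$$
F(\zeta)=\rho\log\frac{\rho+s}{1+\zeta}-s+\zeta,\qquad s=\sqrt{\zeta^2+\rho^2-1},\quad\operatorname{Re}s>0 .
$$

Differentiation and the identity $(\rho-1)^2=4r\rho$ give

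$$
F'(\zeta)=1-\frac\rho{1+\zeta}-\frac\zeta{\rho+s},\qquad F'(1)=-2r,\qquad F(1)+2r=\rho\kappa . \tag{S.12}
$$

For $\delta\in(0,1)$, the map $z(\zeta)=(1-\delta\zeta)/(1+\delta\zeta)$ sends the half-plane onto the unit disc. Define $F_\delta(z(\zeta))=F(\zeta)$ and $\ell_\delta(u)=2\operatorname{Re}F_\delta(e^{\mathrm iu})$. Let $\mathsf P$ be the Poisson kernel at $z(1)$, normalised so that $\langle\mathsf P\rangle=1$.

**Lemma S.1 (The extremal spectrum).**

*(a) The function $\ell_\delta$ is $C^1$, even, non-negative, and non-increasing on $[0,\pi]$. Moreover, $\langle\ell_\delta\rangle\le4\delta r\rho$ and $\mathcal E(\ell_\delta)=\rho(F(1)-2r)$.*

*(b) There is a function $W$ with $0\le W\le(1+\delta^2\rho^2)/\delta$ and $\langle W\rangle=\rho$ such that, for every real $\ell\in C^1$,*

$$
\rho\langle\mathsf P\ell\rangle=\langle W\ell\rangle+2\mathcal E(\ell,\ell_\delta). \tag{S.13}
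$$

**Proof.** By (S.12), $F'$ extends continuously to the imaginary axis. Also, $F$ is analytic at infinity, with $F(\zeta)=2r\rho/\zeta+O(\zeta^{-2})$. So $F_\delta$ is $C^1$ on the closed disc.

Let $F_0(x)=\operatorname{Re}F(\mathrm ix)$ and $x_*=\sqrt{\rho^2-1}$. For $|x|\ge x_*$, $s$ is imaginary and $|\rho+s|=|1+\mathrm ix|$, so $F_0(x)=0$. For $|x|<x_*$, (S.12) gives

$$
F_0'(x)=-\frac{x\sqrt{x_*^2-x^2}}{1+x^2}.
$$

Thus $F_0$ is even, non-negative, and non-increasing in $|x|$. Letting real $\zeta\to\infty$ in the Poisson formula $F(\zeta)=\pi^{-1}\int\zeta F_0(x)/(\zeta^2+x^2)\,dx$ gives $\int F_0=2\pi r\rho$.

On the circle, $\ell_\delta(u)=2F_0(x)$, where

$$
x=\frac{\tan(u/2)}{\delta},\qquad \frac{dx}{du}=\frac{1+\delta^2x^2}{2\delta}\ge\frac1{2\delta}.
$$

This yields the stated shape and the bound $\langle\ell_\delta\rangle\le4\delta r\rho$.

The outward normal derivative of $2\operatorname{Re}F_\delta$ on the circle is

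$$
-2\operatorname{Re}F'(\mathrm ix)\frac{dx}{du}=\Big(\frac{2\rho}{1+x^2}-w(x)\Big)\frac{dx}{du},\qquad w(x)=2-\frac{2|x|\sqrt{(x^2-x_*^2)_+}}{1+x^2}.
$$

This equals $\rho\mathsf P-W$, with $W=w\,dx/du$. Since $0\le w\le2\min\{1,\rho^2/(1+x^2)\}$, the bounds on $W$ hold.

The Fourier coefficients of the normal derivative are $|j|$ times those of $\ell_\delta$, so Parseval's identity gives (S.13). Taking $\ell=1$ gives $\langle W\rangle=\rho$. Taking $\ell=\ell_\delta$, and using $w=2$ on the support of $F_0$, gives $2\rho F(1)=4r\rho+2\mathcal E(\ell_\delta)$. ∎

For a positive semi-definite Toeplitz kernel $\gamma$, the *$\gamma$-seminorm* of a linear combination with coefficients $a$ is $\|a\|_\gamma=\{\sum_{s,t}a_sa_t\gamma(s-t)\}^{1/2}$.

**Lemma S.2 (Extrapolation inequality).** *Let $\gamma$ be any such kernel, with $N\times N$ matrix $\Gamma_N$, and suppose $\log\det(I+\Gamma_N)\le D$ with $D>0$. Let $i$ be an integer at distance between $1$ and $H$ from a set of $N$ consecutive integers. Then there is a vector $b$ supported on that set such that*

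$$
\|\mathbf 1_{\{i\}}-b\|_\gamma^2+\|b\|^2\le R(N,H,D)^2 .
$$

**Proof.** Take $r=H/N$ and assume $D<\kappa N^2$, since otherwise there is nothing to prove. By reversing time, assume that $i$ lies $h\le H$ steps to the right of the set.

Let $Y$ be a centred stationary sequence with autocovariances $\gamma(j)+\mathbf 1\{j=0\}$. Let $\Phi$ be its prediction-error polynomial of order $N-1$, with error variance $\nu^2$. This polynomial has no zeros in the closed disc. Put

$$
\ell(u)=\log\big(\nu^2/|\Phi(e^{\mathrm iu})|^2\big),\qquad\text{so that}\quad\langle\ell\rangle=\log\nu^2 .
$$

By the Yule–Walker equations, $\mathsf T_N(e^\ell)=I+\Gamma_N$. Since $e^\ell$ is an autoregressive spectrum of order at most $N-1$, the sequence in (S.11) is constant for $k\ge N$. Therefore

$$
N\langle\ell\rangle+\mathcal E(\ell)=\log\det(I+\Gamma_N)\le D . \tag{S.14}
$$

Because $I+\Gamma_N\ge I$, one has $\nu^2\ge\langle|\Phi|^2\rangle$, that is, $\langle e^{-\ell}\rangle\le1$. The function $g=\ell+e^{-\ell}-1$ thus satisfies

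$$
g\ge0,\qquad \ell\le g+1,\qquad \langle g\rangle\le\langle\ell\rangle .
$$

Set $m=\sqrt{D/\kappa}\,/\rho$, $\delta=m/N$, and $\eta=\delta^2\rho^2=D/(\kappa N^2)<1$. Lemma S.1 gives

$$
\langle W\ell\rangle\le\rho+\frac{(1+\eta)N\langle\ell\rangle}m,\qquad 2\mathcal E(\ell,\ell_\delta)\le\frac{\mathcal E(\ell)}m+m\rho(F(1)-2r).
$$

By (S.12), $D/m=m\rho(F(1)+2r)$. Combining these facts with (S.13) and (S.14) yields

$$
\langle\mathsf P\ell\rangle\le1+2(1+\eta)mF(1).
$$

The same argument applies to every rotation of $\ell$. Since $\log(\nu^2/|\Phi|^2)$ is harmonic,

$$
\frac{\nu}{|\Phi(z)|}\le\sqrt e\,\exp\{(1+\eta)mF(1)\}\qquad\text{for }|z|=z(1).
$$

Write $1/\Phi=\sum_j\psi_jz^j$, and note that $-\log z(1)\le2\delta/(1-\eta)$. For $j<H=rN$, Cauchy's estimate gives

$$
\nu|\psi_j|\le\sqrt e\,\exp\Big\{\frac{m(F(1)+2r)}{1-\eta}\Big\}=\sqrt e\,\exp\Big\{\frac{\sqrt{\kappa D}}{1-\eta}\Big\}=\frac RH .
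$$

Finally, let $e_t=\sum_l\Phi_lY_{t-l}$, which has variance $\nu^2$ at every $t$. Iterating this identity gives

$$
Y_i-b'Y=\sum_{j<h}\psi_je_{i-j}
$$

for some $b$ supported on the given set. By the triangle inequality, this variable has variance at most $R^2$, whatever the correlations among the $e_t$. Its variance equals $\|\mathbf 1_{\{i\}}-b\|_\gamma^2+1+\|b\|^2$. ∎

**Lemma S.3 (Attainment).** *Let Assumption 2 hold, with $L\to\infty$ and $L\le n$. Put $M=\lceil n/L\rceil$ and $\mathcal W=\{-\mathcal T-2M,\dots,-1\}$. Let $\phi$ be the convolution of the uniform distribution on $\{0,\dots,M-1\}$ with itself.*

*For every $\epsilon>0$ there is $\epsilon'>0$ such that, for all large $n$, some centred stationary Gaussian sequence $V$ satisfies*

$$
\log\det\big(I+\mathbb V[V_{\mathcal W}]\big)\le2(1-\epsilon')L
$$

*and, with $\xi$ an independent standard Gaussian white noise,*

$$
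\mathbb V\Big[\sum_t\omega_t(\phi*V)_t\ \Big|\ (V+\xi)_{\mathcal W}\Big]^{1/2}\ge n^{-1/2}\exp\big\{(1-\epsilon)\sqrt{c(\lambda)L}\big\}.
$$

**Proof.** Let $N'=\mathcal T+2M$ and $r_0=\lambda/(1-\lambda)$, so that $T/N'\to r_0$. For small $\epsilon'>0$, use Lemma S.1 with

$$
r=r_0-2\epsilon',\qquad m=\frac1\rho\sqrt{\frac{2(1-\epsilon')L}\kappa},\qquad\delta=\frac m{N'}\to0 .
$$

Give $V$ the spectral density $e^{m\ell_\delta}-1\ge0$. By (S.11) and Lemma S.1(a), the log-determinant is at most

$$
N'm\langle\ell_\delta\rangle+m^2\mathcal E(\ell_\delta)\le m^2\rho(F(1)+2r)=m^2\rho^2\kappa=2(1-\epsilon')L .
$$

The sequence $Y=V+\xi$ has Wold transfer function $\Psi=\exp(mF_\delta)$. Write

$$
\sum_t\omega_t(\phi*V)_t=\sum_{j\ge0}a_jV_{T-j},\qquad a(z)=\Big(\sum_j\phi_jz^j\Big)\Big(\sum_j\omega_{T-j}z^j\Big).
$$

Then $\|a\|\le\|\omega\|\lesssim n^{-1/2}$. Let $g(z)=a(z)\Psi(z)=\sum_jg_jz^j$. Given the whole past $(Y_t)_{t\le-1}$, the variable $\sum_ja_jY_{T-j}$ has variance $\sum_{j\le T}g_j^2$. The conditional standard deviation in the lemma is therefore at least

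$$
\Big(\sum_{j\le T}g_j^2\Big)^{1/2}-\|a\| . \tag{S.15}
$$

Put $z_1=z(1)$. Since $\delta M\to0$, $\sum_j\phi_jz_1^j\to1$. By Assumption 2, for some constant $c_1>0$,

$$
\sum_j\omega_{T-j}z_1^j\ge\frac{c_1}n\sum_{j\le T/2}z_1^j-z_1^T\gtrsim\frac1m .
$$

Hence $g(z_1)\gtrsim e^{mF(1)}/m$.

It remains to locate the coefficients responsible for this value. The Poisson kernel and $\ell_\delta$ are both even and non-increasing on $[0,\pi]$. By the rearrangement inequality, $|\Psi|$ attains its maximum on each centred circle at the positive real point. For $\zeta=1\pm h$, with $h\in(0,1)$ fixed, Parseval's identity therefore gives

$$
\sum_jg_j^2\,z(\zeta)^{2j}\le\|a\|^2e^{2mF(\zeta)} .
$$

Also, $z_1/z(\zeta)=\exp\{2\delta(\zeta-1)(1+o(1))\}$, and $T\ge(r+\epsilon')N'$ for large $n$. The Cauchy–Schwarz inequality yields

$$
\sum_{j<(r-\epsilon')N'}|g_j|z_1^j\lesssim\exp\big\{m[F(1+h)+2(r-\epsilon')h+o(1)]\big\},
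$$

$$
\sum_{j>T}|g_j|z_1^j\lesssim\exp\big\{m[F(1-h)-2(r+\epsilon')h+o(1)]\big\}.
$$

Since $F'(1)=-2r$, both brackets equal $F(1)-2\epsilon'h+O(h^2)+o(1)$. For small fixed $h$, both sums are $o(g(z_1))$.

The indices $(r-\epsilon')N'\le j\le T$ thus contribute at least $g(z_1)/2$ to $\sum_j|g_j|z_1^j$. Using $z_1\le e^{-2\delta}$ and the Cauchy–Schwarz inequality once more,

$$
\Big(\sum_{j\le T}g_j^2\Big)^{1/2}\gtrsim\frac{\exp\{m(F(1)+2r-2\epsilon')\}}{m\sqrt n}=\frac{\exp\{m(\rho\kappa-2\epsilon')\}}{m\sqrt n}.
$$

As $\epsilon'\to0$, the ratio $m(\rho\kappa-2\epsilon')/\sqrt L$ tends to $\sqrt{2\kappa(r_0)}=\sqrt{c(\lambda)}$. Choosing $\epsilon'$ small and applying (S.15) completes the proof. ∎
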